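# Prescribing the Convergent Step Sizes of AEGD on Nearly Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Tian conjectured that adaptive gradient descent with energy (AEGD) has a threshold step size, below which its energy has a positive limit and above which the limit is zero. We disprove the conjecture and determine what can happen instead. A bounded set is the set of convergent step sizes of global AEGD, for some smooth strongly convex objective and some initial point, if and only if it is closed in $(0,\infty)$ and contains all sufficiently small step sizes. Every such set occurs in one dimension, with the default shift $c=1$, for a $C^\infty$ objective whose second derivative is uniformly as close to $2$ as desired. The construction uses Möbius inversion and the prime number theorem. The conjecture already fails for $f(\theta)=\theta^2$: when $c=1$ and $|\theta_0|\ge10$, convergent and non-convergent intervals of step sizes alternate infinitely often. One prediction survives. If global AEGD converges on a smooth strongly convex objective while its energy tends to zero, the energy has exact order $1/k$.

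## 1. Introduction

Consider the minimization of $f:\mathbb R^n\to\mathbb R$. Choose $c$ with $\inf f+c>0$ and put $g=\sqrt{f+c}$. The global AEGD method of Liu and Tian [1] is

$$
r_{k+1}=\frac{r_k}{1+2\eta\|\nabla g(\theta_k)\|^2},\qquad 
\theta_{k+1}=\theta_k-2\eta r_{k+1}\nabla g(\theta_k),\qquad r_0=g(\theta_0).\tag{1.1}
$$

The element-wise method keeps one energy per coordinate and uses $\partial_i g$ in place of $\nabla g$. The two methods coincide when $n=1$.

For every step size $\eta>0$, the energy $r_k$ decreases to a limit $r^*\ge0$. This does not imply that $\theta_k$ approaches a minimizer, since the energy may run out first. Accordingly, the convergence bounds in [1] depend on $kr_k$.

On the basis of experiments, Liu and Tian conjectured [1, Section 5.1] that there is a threshold $\tilde\eta$ with the following properties: $r^*>0$ for $\eta<\tilde\eta$; $r^*=0$ for $\eta>\tilde\eta$; and at $\tilde\eta$ the iterates converge while $r_k$ decays like $1/k$. This leads to the question:

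*For a fixed objective and initial point, which sets can occur as the set of step sizes for which AEGD converges?*

We answer it for bounded sets and smooth strongly convex objectives.

### 1.1. Main Contributions

- The bounded convergence sets of (1.1) on smooth strongly convex objectives are exactly the bounded, relatively closed subsets of $(0,\infty)$ that contain an interval $(0,a)$. Each occurs in one dimension with condition number arbitrarily close to one (Theorem 3.1 and Corollary 3.2).
- For $f(\theta)=\theta^2$, $c=1$ and $|\theta_0|\ge10$, there are infinitely many transitions between convergence and failure (Theorem 4.1).
- For element-wise AEGD on $\|\theta\|^2$ in dimension $n\ge2$, started far out on the diagonal, the transition takes place along a Cantor set in the limit (Theorem 4.2).
- For (1.1) on smooth strongly convex objectives, the predicted $1/k$ law holds whenever the iterates converge and the energy vanishes (Proposition 2.1).

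### 1.2. Further Related Work

Earlier results give sufficient conditions for $r^*>0$. The first is in [1], and a momentum version is in [4]. For $L$-smooth $f$, Liu, Nurbekyan, Tian and Yang [2, Lemma 2.2] and Feng and Liu [3, Lemma 3.3] obtain the condition $\eta<4(f^*+c)/(L(f(\theta_0)+c))$. Feng and Liu also show that any given $\eta$ works once $c$ is large enough. These results do not describe the step sizes beyond the guaranteed interval, and we know of no published resolution of the conjecture.

For gradient descent (GD), fractal boundaries in the step size were observed by Sohl-Dickstein [5] and Y. Liu [6]. Liang and Montúfar [7] study fractal convergence regions in non-convex problems. In the experiments of [6] on additive perturbations of $x^2$, the fractal structure disappears once the objective is convex.

We borrow three ideas. The local invariant curve in Appendix A.1 is a parabolic curve of the kind constructed by Hakim [8]; we give a direct proof for our map. Möbius inversion of quadrature errors appears in Lyness [9]. Its truncation by means of the prime number theorem is in the spirit of Diamond and Erdős [10].

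### 1.3. Organization

Section 2 describes the possible outcomes of a run. Section 3 states and proves the main theorem, and Section 4 treats exact quadratics. Section 5 concludes. The technical proofs are in Appendix A.

### 1.4. Notation

Let $\mathcal F$ be the class of $C^2$ functions with $\alpha I\preceq\nabla^2f\preceq LI$ for some $0<\alpha\le L$. This is what we mean by smooth strongly convex. We write $\theta^*$ for the minimizer, $f^*=f(\theta^*)$, $g^*=g(\theta^*)$ and $g_k=g(\theta_k)$. In limits with $R\to\infty$, $O^*(a)$ denotes a quantity bounded by $aR^{o(1)}$, uniformly in the variables under discussion.

## 2. AEGD and Its Three Regimes

Let $f\in\mathcal F$ and $\Delta_k=\theta_{k+1}-\theta_k$. As in [1], the update (1.1) gives

$$
r_{k+1}-r_k=\nabla g(\theta_k)\cdot\Delta_k=-\|\nabla g(\theta_k)\|\,\|\Delta_k\|,\qquad 
\|\Delta_k\|^2\le\eta(r_k^2-r_{k+1}^2).\tag{2.1}
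$$

Concavity of the square root gives $g_{j+1}-g_j\le r_{j+1}-r_j+\frac{L}{4g^*}\|\Delta_j\|^2$. Summing over $j\ge k$ yields the estimate of [2, 3]:

$$
r^*\ge r_k-(g_k-g^*)-\frac{L\eta}{4g^*}r_k^2.\tag{2.2}
$$

We call an orbit, with any initial energy $r_0>0$,

- *subcritical* if $r^*>0$;
- *critical* if $r^*=0$ and $\theta_k\to\theta^*$;
- *supercritical* if $\theta_k$ converges to a point other than $\theta^*$.

A step size has the type of its orbit with $r_0=g(\theta_0)$. The *convergence set* is $K=\{\eta>0:\theta_k\to\theta^*\}$.

**Proposition 2.1** (Three regimes). *Let $f\in\mathcal F$.*

(i) *Every orbit has exactly one of the three types. Subcritical orbits converge to $\theta^*$. On supercritical orbits, $r_k\to0$ geometrically.*

(ii) *On a critical orbit, $(g_k-g^*)/r_k\to1$ and*
$$
\frac{g^*}{2\eta L}\le\liminf kr_k\le\limsup kr_k\le\frac{g^*}{2\eta\alpha}.
$$

(iii) *The set $K$ is closed in $(0,\infty)$ and contains an interval $(0,a)$. If $\theta_0\ne\theta^*$, then $K$ is bounded unless the point $P=\theta_0-g_0\nabla g(\theta_0)/\|\nabla g(\theta_0)\|^2$ equals $\theta^*$.*

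*Proof.* (i) Convexity of $f$ gives $\|\theta_{k+1}-\theta^*\|^2\le\|\theta_k-\theta^*\|^2+\|\Delta_k\|^2$. By (2.1), $\|\theta_k-\theta^*\|$ therefore has a finite limit. If the limit is zero, the orbit is subcritical or critical. Otherwise $\|\nabla g(\theta_k)\|$ is eventually bounded below. Then $r_k\to0$ geometrically, and $\sum\|\Delta_k\|<\infty$ by (2.1).

(ii) By Taylor's formula, step $j$ changes $g_j-r_j$ by $O(\|\Delta_j\|^2)$. Summing over $j\ge k$ gives $g_k-g^*=r_k+O(r_k^2)$, so $f(\theta_k)-f^*\sim2g^*r_k$. Now insert $2\alpha(f-f^*)\le\|\nabla f\|^2\le2L(f-f^*)$ into
$$
\frac1{r_{k+1}}-\frac1{r_k}=\frac{\eta\|\nabla f(\theta_k)\|^2}{2g_k^2r_k}
$$
and sum.

(iii) Small step sizes are subcritical by (2.2) with $k=0$. Next, suppose that $\|\nabla g\|\ge m>0$ on a closed ball with center $z$ and radius $2\rho$, and that
$$
\|\theta_k-z\|<\rho,\qquad r_k<m\rho.
$$
By (2.1) and induction, all later iterates stay in the ball, so the orbit is supercritical. These conditions are open in $\eta$. A supercritical orbit satisfies them for large $k$, with $z$ its limit, so $K$ is closed. If $P\ne\theta^*$, they hold with $k=1$ and $z=P$ for all large $\eta$, because $(\theta_1,r_1)\to(P,0)$. ∎

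## 3. Theoretical Results

### 3.1. Prescribing the three regimes

**Theorem 3.1** (Realization). *Let $0<\varepsilon<2$. Let $U,S\subset(0,\infty)$ be disjoint open sets with $(0,a)\subset U$ and $(b,\infty)\subset S$ for some $a,b>0$. There are $\theta_0\in\mathbb R$ and $f\in C^\infty(\mathbb R)$ with*
$$
f(0)=f'(0)=0,\qquad \sup_{\mathbb R}|f''-2|\le\varepsilon,
$$
*such that, for AEGD with $c=1$ started at $\theta_0$, the subcritical step sizes are exactly $U$ and the supercritical ones are exactly $S$. All remaining step sizes are critical.*

**Corollary 3.2** (Classification). *A bounded set $K\subset(0,\infty)$ is the convergence set of (1.1) for some $f\in\mathcal F$, $c$ and $\theta_0$ if and only if it is closed in $(0,\infty)$ and contains an interval $(0,a)$.*

*Proof.* Necessity is Proposition 2.1(iii). For sufficiency, take $U=\operatorname{int}K$ and $S=(0,\infty)\setminus K$. ∎

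**Remark.**

1. The convergence set can be $(0,a]$ with $a$ arbitrarily small or large, or an interval together with a distant Cantor set. The critical step sizes can fill an interval.
2. On the same objectives, GD converges for $\eta<2/(2+\varepsilon)$ and diverges for $\eta>2/(2-\varepsilon)$, from every nonzero initial point.
3. The initial point in our construction is large and depends on $U$, $S$ and $\varepsilon$.
4. Adding $\sum_{i\ge2}\theta_i^2$, with these coordinates started at zero, gives examples in every dimension for both forms of AEGD.

For the proof, write $x$ for the scalar variable and set
$$
v=g',\qquad s=2\eta,\qquad t=\log(1+s),\qquad q=e^{-t}.
$$
One step of AEGD is

$$
r^+=\frac{r}{1+sv(x)^2},\qquad x^+=x-sr^+v(x).\tag{3.1}
$$

Far from the minimizer of $x^2$ we have $v\approx1$, so the iterates nearly form a geometric progression with ratio $q$. A small perturbation of $v$ changes $x-r$ by a Riemann sum along that progression, and the resulting value of $x-r$ decides the outcome. We will prescribe these Riemann sums for all $q$ at once.

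### 3.2. The critical curve of a model objective

**Lemma 3.3.** *Let $f\in\mathcal F$ be scalar with minimizer $0$, and suppose $|v|\le1$ and $s\le1$. The region $|x|\le r$ is invariant, every step that reaches or crosses $0$ ends in it, and every orbit in it is subcritical.*

*Proof.* A step that reaches or crosses $0$ has $|x^+|\le sr^+|v|\le r^+$. Any other step reduces $|x|$ by $(r-r^+)/|v|\ge r-r^+$. This proves the first two claims. The bound $|x_k|\le r_k$ excludes supercritical orbits. It also excludes critical ones, on which $r_k\asymp x_k^2$ by Proposition 2.1(ii). ∎

We now replace $\sqrt{1+x^2}$ by a nearby function that is exactly linear far out. Its second derivative is $\omega_*(x)=(1+x^2)^{-3/2}$. Flatten $\omega_*$ near $0$, cut it off far out, and normalize. This gives a smooth even function $\omega\ge0$ such that:

- $\omega$ is nonincreasing on $[0,\infty)$, and $\int_0^\infty\omega=1$;
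- $\omega$ equals a constant $\lambda>0$ near $0$ and vanishes for $|x|\ge X$, for some $X\ge1$;
- $\sup_x(1+|x|)^{5/2}|\omega-\omega_*|$ is as small as we wish.

Define
$$
v_\circ(x)=\int_0^x\omega,\qquad g_\circ(x)=|x|+\int_{|x|}^\infty(u-|x|)\,\omega(u)\,du.
$$
Then $g_\circ'=v_\circ$, and $g_\circ(x)=x$ for $x\ge X$. With $\omega_*$ in place of $\omega$, the formula gives $\sqrt{1+x^2}$. Since $(g_\circ^2)''=2v_\circ^2+2g_\circ\omega$, we can fix $\omega$ so that
$$
|(g_\circ^2)''-2|\le\varepsilon/2,\qquad v_\circ(1/2)\le1/2.
$$
In particular, $g_\circ^2\in\mathcal F$.

**Lemma 3.4** (Critical curve). *There is a smooth function $d(r,t)$, defined for $r\ge X$ and $t>0$, with the following properties for each compact interval $J\subset(0,\infty)$.*

(i) *We have $0\le d\le X$ and $d(e^tr,t)=d(r,t)$. If $s\le1$, then $d\ge1/8$. For $t\in J$,*
$$
|r\partial_rd|\le C_J,\qquad |\partial_td|\le C_J(1+\log r).
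$$

(ii) *There is $\varepsilon_J>0$ such that the following holds. Run (3.1) with $v=v_\circ$ from a state with $x>0$ and $r\ge X$, and put $E=x-r-d(r,t)$. The orbit is*

- *supercritical if $E>0$;*
- *critical if $E=0$;*
- *subcritical if $E<0$ and $s\le1$, or if $-\varepsilon_J\le E<0$ and $t\in J$.*

*In each of these cases, $|x_k|\le\max\{x,r\}$ for all $k$.*

See Appendix A.1 for the proof.

### 3.3. Perturbations and Möbius inversion

Regard $U$ and $S$ as sets of values of $t$, and put $B=X+2$. Choose $0<t_1<t_2$ such that
$$
(0,t_1]\subset U,\qquad t_1\le\log2,\qquad B(1-e^{-t_1})\le\tfrac1{16},
$$
$$
[t_2,\infty)\subset S,\qquad B(1-e^{-t_2})\ge X+1.
$$
Set $\Lambda=3t_2$ and $J=[t_1/2,\Lambda+1]$. Fix two smooth functions:

- $\psi$ is negative on $U$, positive on $S$, zero elsewhere, and satisfies $|\psi|\le\varepsilon_J$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $[t_1,t_2]$, and is supported in $(t_1/2,2t_2)$.

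All these objects stay fixed as the initial point $R$ tends to infinity.

A *profile* is a family $\phi=\phi_R\in C^\infty(\mathbb R)$, supported in $[-1,\Lambda]$, with $\phi(0)=B$ and $\|\phi\|_{C^1}=O^*(1)$. For large $R$ it defines a smooth slope function by

$$
\frac1{v(x)}=1-\frac{\phi(\log(R/x))}{x}\quad(x\ge X),\qquad v=v_\circ\quad(x<X).\tag{3.2}
$$

Thus $v=v_\circ$ outside $[Re^{-\Lambda},eR]$. Run (3.1) from $x_0=r_0=R$, and write
$$
y_k=x_k-r_k,\qquad \Sigma\phi(t)=(1-q)\sum_{k\ge0}\phi(kt).
$$
For $0<t\le\Lambda+1$, define
$$
N=\left\lceil\frac{\Lambda+1}{\min\{t,t_1/2\}}\right\rceil,\qquad E_\phi(t)=y_N-d(r_N,t).
$$
The product $Nt$ is bounded, and $N$ is constant on $J$.

**Lemma 3.5** (Linearization). *For large $R$ and $0<t\le\Lambda+1$, both $x_N$ and $r_N$ lie in $(X,Re^{-\Lambda})$, and*
$$
y_N=\Sigma\phi(t)+O^*(R^{-1}).
$$
*For $t\in J$ we also have $E_\phi(t)=\Sigma\phi(t)-d(R,t)+O^*(R^{-1})$.*

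*Proof.* We have $y^+-y=(r-r^+)(1-1/v(x))$. Hence $|y_k|\le e^\Lambda\|\phi\|_\infty$ as long as the preceding iterates are at least $X$.

Put $\ell=\log(R/r)$ and $\tau=\log(R/x)=\ell-\log(1+y/r)$. With $\varphi=\phi(\tau)$ and $v=(1-\varphi/x)^{-1}$, a step from $x\ge X$ reads

$$
\ell^+=\ell+t+\log\bigl(1+(1-q)(v^2-1)\bigr),\qquad 
y^+=y+(1-e^{\ell-\ell^+})\,\frac rx\,\varphi.\tag{3.3}
$$

For bounded $\ell$ and $y=O^*(1)$, this gives
$$
\ell^+=\ell+t+(1-q)O^*(R^{-1}),\qquad 
y^+=y+(1-q)\bigl(\phi(\ell)+O^*(R^{-1})\bigr).
$$
Since $N(1-q)\le Nt$ is bounded, induction shows for $k\le N$ that $x_k>X$ and

$$
\ell_k=kt+O^*(R^{-1}),\qquad \tau_k=kt+O^*(R^{-1}).\tag{3.4}
$$

The claims about $x_N$, $r_N$ and $y_N$ follow, because $Nt\ge\Lambda+1$. Finally, for $t\in J$, Lemma 3.4(i) gives
$$
d(r_N,t)=d(r_Ne^{Nt},t)=d(R,t)+O^*(R^{-1}).\qquad∎
$$

The target for $\Sigma\phi$ is
$$
T(t)=\chi(t)\bigl(\psi(t)+d(R,t)\bigr)+(1-\chi(t))B(1-q).
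$$

**Lemma 3.6** (Approximate inversion). *There is a profile $\phi_0$ with $\sup_{t>0}|\Sigma\phi_0(t)-T(t)|=o(1)$.*

*Proof.* The function $\Psi=T/(1-q)-B$ is smooth and supported in $(t_1/2,2t_2)$. By Lemma 3.4(i), $\|\Psi\|_{C^1}=O(\log R)$.

Let $\mu$ be the Möbius function and $M(u)=\sum_{m\le u}\mu(m)$. For $\tau>0$ define
$$
\Phi(\tau)=\sum_{m\ge1}\mu(m)\Psi(m\tau)=-\int_0^\infty M(u/\tau)\Psi'(u)\,du,
$$
and put $\Phi=0$ for $\tau\le0$. Möbius inversion, in which all sums here are finite, gives $\sum_{k\ge1}\Phi(kt)=\Psi(t)$.

The prime number theorem with its classical error term implies $M(u)=O(u/\log^3u)$ for $u\ge2$ [11, Section 6.2]. Therefore, for $\tau$ below a fixed small constant,
$$
|\Phi(\tau)|\le W(\tau):=\frac{C\log R}{\tau\log^3(1/\tau)},
$$
and $W$ is decreasing on that range.

Let $\delta=\exp(-(\log R)^{2/3})$. Take a smooth $\beta$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set
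$$
\phi_0(\tau)=B\beta(\tau/\delta)+(1-\beta(\tau/\delta))\Phi(\tau).
$$
For $\tau\ge\delta$, the sum defining $\Phi$ has $O(1/\delta)$ terms. Hence $\|\phi_0\|_{C^1}=O(\delta^{-2}\log R)=O^*(1)$, and $\phi_0$ is a profile. For every $t>0$,
$$
|\Sigma\phi_0(t)-T(t)|\le t\sum_{1\le k\le2\delta/t}\bigl(B+W(kt)\bigr)
\le2B\delta+\int_0^{2\delta}W=O\bigl((\log R)^{-1/3}\bigr).\qquad∎
$$

The critical step sizes are determined by an equality, so we must remove the error on $[t_1,t_2]$.

**Lemma 3.7** (Exact correction). *There is a profile $\phi$ such that $\|\phi-\phi_0\|_\infty=o(1)$ and, for large $R$, $E_\phi=\psi$ on $[t_1,t_2]$.*

See Appendix A.2 for the proof.

### 3.4. Proof of Theorem 3.1

Take $\phi$ from Lemma 3.7. Since $|\Sigma\phi-\Sigma\phi_0|\le\Lambda\|\phi-\phi_0\|_\infty$, we have

$$
\sup_{t>0}|\Sigma\phi(t)-T(t)|=o(1).\tag{3.5}
$$

*The outcome for each step size.* For $t\le\Lambda+1$, Lemma 3.5 places $x_N$ and $r_N$ below the perturbed region. In each case below, Lemma 3.4(ii) shows that the orbit never returns there, and it determines the type. On $J$,
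$$
E_\phi=\chi\psi+(1-\chi)\bigl(B(1-q)-d(R,t)\bigr)+o(1).
$$

- If $t<t_1/2$, then $E_\phi\le\frac1{16}-\frac18+o(1)<0$ and $s\le1$. The orbit is subcritical.
- On $[t_1/2,t_1]$, both $\psi$ and $B(1-q)-d(R,t)$ are bounded above by a negative constant independent of $R$. Again $E_\phi<0$ and $s\le1$.
- On $[t_1,t_2]$, we have $E_\phi=\psi$. The orbit is subcritical on $U$, supercritical on $S$, and critical elsewhere.
- On $[t_2,\Lambda+1]$, both $\psi$ and $B(1-q)-d(R,t)$ are bounded below by a positive constant independent of $R$. The orbit is supercritical.

It remains to treat $t>\Lambda+1$. Since $v(R)>1$, we have $r_1\le Re^{-t}$. Thus $y_1=B(1-r_1/R)>X$ and $x_1<Re^{-\Lambda}$. All later steps have $v=1$ and preserve $y$, so $x_k\to y_1>0$. The orbit is supercritical.

*The objective.* Define $g(x)=R+\int_R^xv$, so that $r_0=g(x_0)$. Letting $t\downarrow0$ in (3.5), with $R$ fixed, bounds the integral of the profile and gives $\int_0^\infty\phi=o(1)$.

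For $x\le Re^{-\Lambda}$, the difference $g-g_\circ$ is therefore the constant
$$
\gamma=-\int_{Re^{-\Lambda}}^R(v-1)\,dx=-\int_0^\Lambda\phi(\tau)\,d\tau+O^*(R^{-1})=o(1).
$$
On this half-line, $(g^2)''=(g_\circ^2)''+2\gamma\omega$. On $[Re^{-\Lambda},eR]$ we have $g=O(R)$, $v=1+O^*(R^{-1})$ and $v'=O^*(R^{-2})$, so $(g^2)''=2+o(1)$. Beyond $eR$ we have $(g^2)''=2$.

Consequently $|(g^2)''-2|\le\varepsilon$ for large $R$. Since $v$ has the sign of $x$, the minimum of $g$ is $m=g_\circ(0)+\gamma>0$. Put
$$
f(\theta)=m^{-2}g(m\theta)^2-1,\qquad\theta_0=R/m.
$$
Then $f(0)=f'(0)=0$ and $f''(\theta)=(g^2)''(m\theta)$. For every $\eta$, the AEGD orbit of $f$ with $c=1$ is $(x_k/m,r_k/m)$, which has the required type. ∎

## 4. Quadratic Test Problems

The conjecture fails without any perturbation.

**Theorem 4.1** (Infinitely many transitions). *Let $f(\theta)=\theta^2$, $c=1$ and $|\theta_0|\ge10$, and put $\eta^\sharp=(1+\theta_0^2)/2$. For every $\delta>0$, the interval $(\eta^\sharp,\eta^\sharp+\delta)$ contains an open interval of subcritical step sizes, an open interval of supercritical step sizes, and a critical step size.*

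See Appendix A.3 for the proof.

The element-wise method has a second source of transitions. For $0<q\le1/2$ and $n\ge2$, define
$$
C_q=\Bigl\{(1-q)\sum_{j\ge0}\sigma_jq^j:\ \sigma_j=\pm1\Bigr\},\qquad
\Gamma_n=\bigl\{\eta\ge n/2:\ 1/n\in C_{n/(n+2\eta)}\bigr\}.
$$

Let $D_q$ be the attractor of the maps $u\mapsto qu$ and $u\mapsto qu+1-q$. Jiang, Kong, Li and Wang [12] prove that, for each $u\in(0,1/2)$, the set $\{q\in(0,1/2]:u\in D_q\}$ is a Cantor set of measure zero and Hausdorff dimension one. Since $C_q=1-2D_q$, the same holds for $\Gamma_n$. The smallest nonnegative point of $C_q$ is $1-2q$, so
$$
\min\Gamma_n=\frac n2,\qquad\max\Gamma_n=\frac{n(n+1)}{2(n-1)}.
$$

**Theorem 4.2** (A Cantor transition). *Apply element-wise AEGD to $f(\theta)=\|\theta\|^2$ on $\mathbb R^n$, $n\ge2$, with $c=1$ and $\theta_0=(R,\dots,R)$.*

(i) *If $\eta\le n/2$, then $\theta_k\to0$ for every $R$.*

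(ii) *For each $\eta>n/2$ outside $\Gamma_n$ and a countable set, $\theta_k\not\to0$ for all sufficiently large $R$.*

(iii) *Each open interval meeting $\Gamma_n$ contains, for all sufficiently large $R$, a step size for which $\theta_k$ reaches $0$ in finitely many steps.*

See Appendix A.4 for the proof.

**Remark.** The quadratic experiment in [1] has $50$ stiff coordinates and reports a threshold near $26.51$. We have $\Gamma_{50}\subset[25,26.03]$, which suggests an explanation for that value. Theorem 4.2 does not apply to the experiment itself, which also has soft coordinates and a fixed initial point.

## 5. Conclusions

The positive-energy results of [1, 2, 3] guarantee an initial interval of convergent step sizes. On smooth strongly convex objectives, this and closedness are the only restrictions on a bounded convergence set of global AEGD, even with condition number arbitrarily close to one. The predicted $1/k$ law is correct at critical step sizes, but these need not be unique or isolated. We have not classified unbounded convergence sets, which require $\theta_0=\theta^*$ or $P=\theta^*$.

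## Appendix A. Technical Proofs

### A.1. Proof of Lemma 3.4

*Step 1: a local curve.* Near $0$ we have $v_\circ(x)=\lambda x$. In the variables $w=s\lambda^2x^2$ and $h=s\lambda r$, the step becomes
$$
h^+=\frac h{1+w},\qquad w^+=w(1-h^+)^2.
$$
This map does not involve $s$, and it satisfies

$$
h^+-\tfrac12w^+=h-\tfrac12w-\tfrac12w(h^+)^2.\tag{A.1}
$$

Let $\Omega$ be the disc $\{w\in\mathbb C:\operatorname{Re}(1/w)>A\}$, with $A$ large. Let $\mathcal H$ consist of the holomorphic functions $H$ on $\Omega$ that are real on the real axis and satisfy $|H(w)-w/2|\le|w|^2$. This set is convex, and it is compact for locally uniform convergence.

For $H\in\mathcal H$, put $p(w)=H(w)/(1+w)$ and $Q(w)=w(1-p(w))^2$. If $A$ is large enough, then uniformly in $H$,
$$
|p(w)|\le0.6|w|,\qquad|1/Q(w)-1/w-1|\le0.1.
$$
Thus $Q(\Omega)\subset\Omega$, and the iterates $w_k=Q^k(w)$ satisfy $|w_k|^{-1}\ge0.9(|w|^{-2}+k^2)^{1/2}$. Define
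$$
(\mathcal AH)(w)=\frac w2+\frac12\sum_{k\ge0}w_k\,p(w_k)^2.
$$
The series converges uniformly in $H$ and $w$, and
$$
|\mathcal AH(w)-w/2|\le0.18\,(0.9)^{-3}(|w|^3+|w|^2)\le|w|^2.
$$
So $\mathcal A$ is a continuous self-map of $\mathcal H$. By the Schauder–Tychonoff theorem it has a fixed point $H$, which satisfies
$$
H(w)-\tfrac12w=\tfrac12wp(w)^2+H(Q(w))-\tfrac12Q(w).
$$
Comparison with (A.1) gives $H(Q(w))=p(w)$, so the graph of $H$ is invariant. Cauchy's estimate gives $H'(w)=1/2+O(w)$ for small real $w>0$.

It follows that, for small $x>0$,
$$
r=\frac{H(s\lambda^2x^2)}{s\lambda}
$$
is a forward-invariant arc of positive slope. It depends smoothly on $s$, and its orbits tend to $(0,0)$ with $x_k>0$.

*Step 2: the global curve.* Given $x^+,r^+>0$, the function $x\mapsto x-sr^+v_\circ(x)$ is convex on $[0,\infty)$, vanishes at $0$, and tends to infinity. It therefore takes the value $x^+$ exactly once, with positive derivative. Together with $r=r^+(1+sv_\circ(x)^2)$, this defines an inverse step on the open quadrant that is smooth in $(x^+,r^+,s)$.

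The Jacobian of the inverse step has nonnegative entries and positive diagonal, so it preserves arcs of positive slope. The successive preimages of the local arc are nested. Along a backward orbit $x$ increases, so $r$ grows at least geometrically. The union of the preimages is thus a graph $x=\xi(r,s)$ over $0<r<\infty$. It consists of critical states, and $\xi$ is jointly smooth by the implicit function theorem.

*Step 3: proof of (i).* Define $d(r,t)=\xi(r,s)-r$. Along the orbit from $(\xi(r,s),r)$, the iterates decrease to zero, and (3.1) gives
$$
\xi(r,s)-r=\sum_{k\ge0}(x_k-x_{k+1})(1-v_\circ(x_k))\in[0,X].
$$
In particular, $r_k\le x_k$ along this orbit. If $s\le1$, then $x_k-x_{k+1}\le r_k\sqrt s/2\le x_k/2$. For $r\ge X\ge1$, some $x_j$ therefore lies in $[1/4,1/2]$, and the sum is at least $x_j(1-v_\circ(1/2))\ge1/8$.

For $r\ge X$, the inverse step sends $(\xi,r)$ to $(\xi+sr,e^tr)$. This proves periodicity. The derivative bounds follow by writing $d(r,t)=d(re^{-mt},t)$, with $re^{-mt}$ in a fixed compact set and $m=O(1+\log r)$.

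*Step 4: proof of (ii).* Compare the orbit from $(x,r)$ with the critical orbit $(\tilde x_k,\tilde r_k)$ from $(\xi,r)$. On $(0,\infty)$, $v_\circ$ is nondecreasing and $v_\circ(x)/x$ is nonincreasing. Moreover,
$$
x_{k+1}/x_k=1-sr_{k+1}v_\circ(x_k)/x_k.
$$
By Proposition 2.1(ii), every critical orbit has $r_k/x_k^2\to\lambda/2$.

If $x>\xi$, induction gives $x_k/\tilde x_k\ge x/\xi>1$ and $r_k\le\tilde r_k$. Thus $r^*=0$ and $\limsup r_k/x_k^2<\lambda/2$, so the orbit is supercritical.

If $x<\xi$, the reverse inequalities hold while the iterates remain positive. If they remain positive forever, then $x_k\to0$ and $\liminf r_k/x_k^2>\lambda/2$, so the orbit is subcritical. If they do not and $s\le1$, Lemma 3.3 shows that it is subcritical.

It remains to show that the iterates stay positive when $t\in J$ and $|E|$ is small. Assume $|E|\le1$. While $r\ge e^t(X+1)$, a step has $v_\circ=1$, keeps $x$ positive, and preserves $E$. We may therefore assume $X\le r\le e^t(X+1)$, a compact range of $(r,t)$.

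For each critical state in this range there is a $k$ with $x_0,\dots,x_k>0$ and $s\lambda r_k<1$. These conditions are open. They imply positivity forever, since $v_\circ(x)\le\lambda x$ for $x>0$. Compactness now gives $\varepsilon_J$.

Finally, positive iterates decrease, and after a crossing with $s\le1$ we have $|x_k|\le r_k\le r$. This proves the bound on $|x_k|$. ∎

### A.2. Proof of Lemma 3.7

We adjust the profile at the first iterate, working from large $t$ to small $t$.

*The first iterate.* For every profile,
$$
r_1=\frac{R}{1+s(1-B/R)^{-2}},\qquad x_1=B+(1-B/R)r_1.
$$
Hence $\tau_1(t)=\log(R/x_1)$ does not depend on the profile, and it tends to the identity in $C^1(J)$.

*A modified orbit.* Fix a profile $\phi$. For $t\in J$ and $|z|\le1$, modify its orbit by using $\varphi=\phi(\tau_1)+z$ in (3.3), in the step from $x_1$ only. The estimates (3.4) still hold. Let $E_\phi(t,z)$ be the resulting value of $y_N-d(r_N,t)$. We claim that

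$$
\partial_zE_\phi=1-q+O^*(R^{-1}),\qquad\partial_tE_\phi=O^*(1).\tag{A.2}
$$

Indeed, (3.3) has the form
$$
\ell^+=\ell+t+e_1,\qquad y^+=y+(1-q)\varphi+e_2,
$$
where $e_1,e_2$ and their first derivatives in $(\ell,y,t,\varphi)$ are $O^*(R^{-1})$. Also $\partial_\ell\phi(\tau)=O^*(1)$ and $\partial_y\phi(\tau)=O^*(R^{-1})$. The Jacobian of a step in $(\ell,y)$ is therefore
$$
\begin{pmatrix}1&0\\O^*(1)&1\end{pmatrix}+O^*(R^{-1}).
$$
The number $N$ is fixed on $J$. Thus $\partial_z(\ell_k,y_k)=(0,1-q)+O^*(R^{-1})$ for $2\le k\le N$, and the $t$-derivatives are $O^*(1)$. Lemma 3.4(i) now gives (A.2).

*The iteration.* On $J$ define
$$
E^\sharp=\chi\,\bigl(T-d(R,\cdot)\bigr)+(1-\chi)E_{\phi_0}.
$$
This equals $\psi$ on $[t_1,t_2]$ and $E_{\phi_0}$ on $[2t_2,\Lambda+1]$. Its derivative is $O^*(1)$, and $E^\sharp-E_{\phi_0}=o(1)$ by Lemmas 3.5 and 3.6. Let $\chi_1$ equal $\chi$ on $(0,t_2]$ and $1$ on $[t_2,\infty)$. Set
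$$
u_0=2t_2,\qquad u_{j+1}=\max\{t_1,2u_j/3\}.
$$

Suppose that $\phi_j$ is a profile with $\|\phi_j-\phi_0\|_\infty=o(1)$ and $E_{\phi_j}=E^\sharp$ on $[u_j,\Lambda+1]$. This holds for $j=0$. By Lemma 3.5, $E_{\phi_j}-E^\sharp=o(1)$ on $J$. By (A.2), the equation
$$
E_{\phi_j}(t,z_j(t))=E^\sharp(t)
$$
has a unique solution with $|z_j|\le1$. This solution is smooth, satisfies $z_j=o(1)$ and $z_j'=O^*(1)$, and vanishes on $[u_j,\Lambda+1]$. Define
$$
\phi_{j+1}=\phi_j+(\chi_1z_j)\circ\tau_1^{-1},
$$
extending the correction by zero. This is a profile with $\|\phi_{j+1}-\phi_0\|_\infty=o(1)$. It agrees with $\phi_j$ at $0$ and on $[\tau_1(u_j),\infty)$.

For $t\in[u_{j+1},\Lambda+1]$ and $2\le k\le N$, the modified orbit with $z=z_j(t)$ satisfies
$$
\tau_k\ge2t-o(1)\ge\tfrac43u_j-o(1)>\tau_1(u_j).
$$
Since $\chi_1(t)=1$, this modified orbit is the true orbit of $\phi_{j+1}$. Hence $E_{\phi_{j+1}}=E^\sharp$ on $[u_{j+1},\Lambda+1]$.

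After a number of rounds independent of $R$, we have $u_j=t_1$. The corresponding profile proves the lemma. ∎

### A.3. Proof of Theorem 4.1

Write $x_k=\theta_k$, $v_k=x_k/g_k$, $h_k=sr_k$ and $w_k=sv_k^2$. Then
$$
h_{k+1}=\frac{h_k}{1+w_k},\qquad x_{k+1}=(g_k-h_{k+1})v_k.
$$
At $s^\sharp=g_0^2$ we have $h_1=g_0>10$, $x_1=0$ and $\eta r_1^2=1/2$. Let $I$ be a short open interval with left endpoint $s^\sharp$. Since $h_1$ is strictly increasing in $s$, on $I$ we have $s>100$, $h_1>10$ and $x_1\ne0$. Shrinking $I$, we may also assume $x_k^2\le x_1^2+\eta r_1^2<1$ for all $k\ge1$.

*A supercritical step size.* If $w_i\le1$, then $g_i^2\le100/99$, so $g_i\le1.01$. We claim that $w_1,\dots,w_j\le1$ implies
$$
h_j\ge9,\qquad w_{i+1}\ge11w_i\quad(1\le i<j).
$$
This is clear for $j=1$. Suppose it holds for $j$ and that $w_{j+1}\le1$. Then $h_{j+1}\ge4.5$, so $w_{j+1}\ge0.99(3.49)^2w_j\ge11w_j$. Consequently $\sum_{i=1}^jw_i\le1/10$, and $h_{j+1}\ge h_1e^{-1/10}\ge9$. This proves the claim.

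For a fixed $s\in I$, we have $w_1>0$, so some $w_k$ with $k\ge1$ exceeds $1$. The continuous function $\max_{1\le i\le k}w_i$ vanishes at $s^\sharp$. Hence there are $s\in I$ and $j\ge1$ with $w_1,\dots,w_j\le1$ and $w_j=1$. For this $s$, we have $h:=h_{j+1}\ge4.5$ and
$$
sx_{j+1}^2\ge(h-1.01)^2>2h+h^2/100>2h+h^2/s.
$$
This says that $g_{j+1}-r_{j+1}>1=g^*$. Since $g$ is convex, $g_k-r_k$ is nondecreasing by (2.1). The orbit is therefore supercritical.

*A subcritical step size.* Suppose that no iterate vanishes for any $s\in I$. Then each $x_k$ has constant sign on $I$. For $k\ge1$, the ratio $x_{k+1}/x_k$ tends to $1-g_0<0$ as $s\downarrow s^\sharp$. The signs therefore alternate for every $s\in I$. This contradicts the existence of an orbit with a nonzero limit. So some orbit reaches $0$, and it has $r^*>0$.

*Openness.* Consider any subcritical $s\in I$. If the orbit first reaches $0$ at step $k\ge2$, then $sr^*=h_k=g_{k-1}<2$. If it never reaches $0$, then $x_{k+1}/x_k\to1-sr^*$, which forces $sr^*\le2$. In both cases the right side of (2.2), namely
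$$
r_k(1-h_k/4)-(g_k-1),
$$
is positive for large $k$. This condition is open in $s$.

The subcritical and supercritical subsets of $I$ are thus disjoint, nonempty and open. Since $I$ is connected, it also contains a critical step size. ∎

### A.4. Proof of Theorem 4.2

All coordinates remain equal. Put $x_k=\sqrt n\,\theta_{k,1}$, $\hat r_k=nr_{k,1}$ and $s=2\eta/n$. Then $(x_k,\hat r_k)$ follows (3.1) for $g=\sqrt{1+x^2}$, with $\hat r_0=ng(x_0)$. Part (i) follows from Lemma 3.3.

Let $s>1$, so that $q=1/(1+s)<1/2$. The ratios $z_k=x_k/\hat r_k$ satisfy $z_{k+1}=(1+sv_k^2)z_k-sv_k$, where $v_k=g'(x_k)$. Define
$$
\bar z_0=1/n,\qquad\bar z_{k+1}=(1+s)\bar z_k-s\operatorname{sgn}\bar z_k.
$$
If $\bar z_0,\dots,\bar z_{k-1}$ are nonzero, induction gives $z_k\to\bar z_k$ and $\hat r_k\to\infty$ as $R\to\infty$.

The inverse branches of this recursion are $z\mapsto qz\pm(1-q)$. Its orbit therefore stays in $[-1,1]\setminus\{0\}$ exactly when $1/n\in C_q$, and in that case
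$$
\frac1n=(1-q)\sum_{j\ge0}\operatorname{sgn}(\bar z_j)\,q^j.
$$

(ii) If $\bar z_k=0$, then $q$ is a root of one of countably many nonzero polynomials. Outside these roots and $\Gamma_n$, no $\bar z_j$ vanishes and some $|\bar z_k|$ exceeds $1$. For large $R$ we then have $g(x_k)-\hat r_k>1$. Convexity of $g$ prevents convergence, as in Appendix A.3.

(iii) The interval contains infinitely many points of $\Gamma_n$. A fixed sign sequence solves the displayed equation for only finitely many $q\in[0,1/2]$, since the difference of the two sides is analytic in the unit disc and nonzero at $0$. So two of these points, both larger than $n/2$, have sign sequences that differ at some index $k$. For large $R$, the corresponding iterates $x_k$ have opposite signs. By continuity, $x_k=0$ at a step size between them. ∎
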